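\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\softmax}{Softmax}
\newcommand{\DCn}{\widehat{\DC}_n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bfseries Rounding and Counting: A Short Proof of the Joint Excess-Risk Bound for Deep Fair Learning}
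\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Fair Learning (DFL) trains a ReLU encoder and a prediction head under distance-covariance penalties. The main theorem of Shi, Xiao, Kong and Jiang bounds the joint excess risk of the two networks in terms of their widths and depths. Bounds of this kind are normally assembled from $U$-process theory, VC-dimension and covering-number theorems, and a long network approximation theorem. We give a short proof that cites none of these. The sampling error follows from one count of rounded network outputs. The approximation error follows from one exact routine, long multiplication, which locates the input, unpacks stored Taylor coefficients and evaluates the polynomial. The only external result is Warren's bound on the sign patterns of polynomials. The proof covers the full theorem, removes a logarithmic factor, and extends to the class-conditional objective.
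\end{abstract}

\section{Introduction}
\label{sec:intro}

A representation that will be reused should predict its target well and depend little on sensitive attributes. \citet{shi2025} pursue both goals by fitting an encoder and a head to a cross-entropy loss with two distance-covariance terms. Their Theorem~4.4 bounds the excess risk of the fitted pair. It supplies the rate in their later results on representation recovery, predictive calibration and the fairness of retrained heads.

The theorem poses two difficulties. First, the empirical objective is a $U$-statistic indexed by a composition of networks whose weights are unbounded, so a grid on the weights is of no use. Second, the approximation rate $(MN)^{-2\beta/p}$ is asserted for every width parameter $N$ and depth parameter $M$. To reach it, a network with about $MN^2$ weights must store about $M^2N^2$ Taylor coefficients. The established route meets each difficulty with a chain of general theorems.

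We treat both directly, by rounding. The empirical objective sees only the outputs of the networks on the sample, and the rounded outputs can be counted layer by layer. Likewise, once the input of a network has been rounded to a grid, the rest of the approximation can be done in exact arithmetic. No approximate products are needed, and no errors have to be tracked through subnetworks.

The version of \citet{shi2025} available to us states the theorem without printing a proof. Table~\ref{tab:comparison} therefore compares our argument with the proofs of its closest relatives and of the results they import. Section~\ref{sec:related} identifies the ideas that we borrow.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the joint excess-risk theorem for all smoothness orders, widths and depths. Both the complexity bound and the approximation theorem are proved here.
\item We reduce the approximation theorem to one exact arithmetic routine and one lookup formula. This is the main simplification.
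\item The resulting bound holds for every $n\ge4$, is smaller by a logarithmic factor, and also applies to the separation objective.
\end{enumerate}

\begin{table}[!htbp]
\centering
\caption{Ingredients of the established route and their replacements.}
\label{tab:comparison}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\linewidth}>{\raggedright\arraybackslash}p{.44\linewidth}>{\raggedright\arraybackslash}p{.30\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{Established route} & \textbf{This paper}\\
\midrule
Dependent terms & randomization theorem for $U$-processes & one kernel, disjoint blocks\\
Complexity & sign patterns, then VC dimension, then covering numbers & sign patterns give the cover (Lemma~\ref{lem:count})\\
\midrule
Cell location & step-function networks & Lemma~\ref{lem:mult}\\
Polynomials & approximate squares, products and monomials & Lemma~\ref{lem:mult}\\
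Coefficients & interpolation networks and bit extraction & Lemma~\ref{lem:mult} and formula \eqref{eq:fetch}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{Risk bounds under distance covariance.}
The closest analyses are those of \citet{huang2024} for sufficient representations and \citet{zhou2025} for fair ones. This line of work symmetrizes a $U$-process \citep{delapena1999}, bounds covering numbers by a VC dimension \citep{anthony1999}, bounds that dimension for ReLU networks \citep{bartlett2019}, and imports an approximation theorem. \citet{ni2024} give uniform bounds for kernel-based statistics in terms of a Gaussian complexity, which must then be estimated for the network class.

\paragraph{Blocking and sign patterns.}
Our sampling bound is a shorter arrangement of known ideas. The reduction of a $U$-statistic to independent blocks is due to \citet{hoeffding1963}, and \citet{clemencon2008} applied it to empirical risk minimization. The maximal inequality for a finite class is standard \citep{massart2000}. Counting sign patterns one layer at a time is the method of \citet{bartlett1998} and \citet{bartlett2019}. We add the rounding thresholds to that count, so that it produces a cover without passing through any dimension.

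\paragraph{Approximation by ReLU networks.}
\citet{lu2021} proved the rate $(MN)^{-2\beta/p}$ for integer smoothness, using the approximate multiplication of \citet{yarotsky2017}. \citet{jiao2023} treated all H\"older orders. \citet{yang2025} removed the logarithms from the architecture, and \citet{nagler2026} simplified the standard components and obtained the sharp rate with bounded weights. These last two results are stronger than the scalar approximation bound below; our contribution is the short proof.

We retain local Taylor polynomials and the packing of many digits into one weight \citep{bartlett1998,yarotsky2018}, with several bits read per layer as in \citet{bartlett2019}. We also retain the median of shifted copies from \citet{lu2021}. \citet{nagler2026} already uses only $O(p)$ copies, and the use of $2p+1$ shifted grids goes back to \citet{kolmogorov1957}.

\section{The DFL objective}
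\label{sec:setup}

The data are i.i.d.\ copies $\xi_i=(X_i,Y_i,Z_i)$, $1\le i\le n$, of a feature vector $X\in\R^p$, a label $Y\in\{1,\dots,K\}$ and a sensitive vector $Z$. The one-hot label is $\mathbf e_Y$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Distance covariance and its estimator}

Given i.i.d.\ copies $(U_i,R_i)$ of a pair of bounded random vectors, put $a_{ij}=\|U_i-U_j\|$ and $b_{ij}=\|R_i-R_j\|$. The squared distance covariance \citep{szekely2007} is
\begin{equation}
\DC(U,R)=\E\big[(a_{12}-2a_{13}+a_{34})\,b_{12}\big].
\label{eq:dc}
\end{equation}
Its estimator $\DCn(U,R)$ averages, over all four-point subsamples, the quantity
\begin{equation}
\frac14\sum_{i,j}a_{ij}b_{ij}+\frac1{24}\sum_{i,j}a_{ij}\sum_{k,l}b_{kl}-\frac14\sum_i\sum_{j}a_{ij}\sum_{k}b_{ik},
\label{eq:h}
\end{equation}
where the indices run over the subsample.

\subsection{Population and empirical objectives}

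Let $\theta=(g,f)$ consist of an encoder $g:\R^p\to\R^p$ and a head $f:\R^p\to\R^K$. For fixed $\lambda>0$ and $\mu\ge0$, and with $\ell(y,u)=-\log\softmax(u)_y$, define
\[
\cL(\theta)=\E\,\ell\big(Y,f(g(X))\big)+\lambda\DC\big(Z,g(X)\big)-\mu\DC\big(\mathbf e_Y,g(X)\big).
\]
The empirical objective $\cL_n$ uses the sample mean of the loss and the estimator $\DCn$.

\section{Theoretical analysis}
\label{sec:theory}

We state the theorem, write the objective through a single kernel, and then bound the sampling and approximation errors.

\subsection{The joint excess-risk theorem}

Let $\sigma(t)=\max\{t,0\}$. The class $\mathcal G_n$ consists of the ReLU networks $\R^p\to\R^p$ with $D_g$ hidden layers, width at most $W_g$, at most $S_g$ parameters, and $\sup_x\|g(x)\|\le B_g$. The class $\mathcal F_n$ of networks $\R^p\to\R^K$ is defined in the same way from $(D_f,W_f,S_f,B_f)$. Weights are unrestricted.

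The oracle $\theta_0=(g_0,f_0)$ minimizes $\cL$ over measurable pairs with the output bounds $B_g$ and $B_f$. The estimator $\widehat\theta_n$ is a measurable minimizer of $\cL_n$ over $\Theta=\mathcal G_n\times\mathcal F_n$. Its excess risk is $\Delta_n=\cL(\widehat\theta_n)-\cL(\theta_0)$.

\begin{definition}[H\"older class]
For $\beta>0$ put $k=\lceil\beta\rceil-1$. A real function on $\mathcal D$ belongs to $H^\beta(\mathcal D,B)$ if its partial derivatives of orders $0,\dots,k$ are bounded by $B$, and those of order $k$ are $(\beta-k)$-H\"older with constant $B$.
\end{definition}

On a cube in $\R^p$, the definition (for $\beta\le1$) or the gradient bound (for $\beta>1$) gives
\begin{equation}
|h(x)-h(x')|\le\sqrt p\,B\,\|x-x'\|^{\min\{\beta,1\}}.
\label{eq:modulus}
\end{equation}

\begin{assumption}[Bounded data]
\label{asm:data}
Almost surely, $X\in[0,1]^p$, $\|Z\|\le B_Z$ and $\|\mathbf e_Y\|\le B_Y$.
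\end{assumption}

\begin{assumption}[Smooth oracle]
\label{asm:smooth}
The coordinates of $g_0$ belong to $H^{\beta_g}([0,1]^p,B_{g0})$, and those of $f_0$ belong to $H^{\beta_f}([-B_g,B_g]^p,B_{f0})$.
\end{assumption}

Write $s_f=\min\{\beta_f,1\}$, $B_\ell=\log K+2B_f$ and $\Lambda=\lambda B_Z+\mu B_Y$. As in the original statement, the constants $C,C_1,C_2$ may depend on $(\beta_g,\beta_f,p,K,\lambda,\mu)$ and on the bounds $(B_g,B_f,B_Z,B_Y,B_{g0},B_{f0})$. The value of $C$ may change from line to line.

\begin{theorem}[Joint excess risk; Theorem 4.4 of Shi et al.]
\label{thm:main}
Let $M_g,N_g,M_f,N_f$ be positive integers, and let $D_*\asymp M_*\log(8M_*)$ and $W_*\asymp N_*\log(8N_*)$ for $*\in\{g,f\}$. Put
\[
\mathcal A=(M_fN_f)^{-2\beta_f/p}+(M_gN_g)^{-2s_f\beta_g/p}+(M_gN_g)^{-2\beta_g/p},
\qquad V=N_g^2M_g+N_f^2M_f.
\]
If Assumptions~\ref{asm:data} and~\ref{asm:smooth} hold, then for every $n\ge4$,
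\begin{align}
\E\Delta_n\le{}&C_1\mathcal A+C_2B_\ell\sqrt{\frac{(M_g+M_f)V\log(2+V)\log^5n}{n}}\nonumber\\
&+C_2B_g\Lambda\sqrt{\frac{M_g^2N_g^2\log(2+N_g^2M_g)\log^5n}{n}}.
\label{eq:main}
\end{align}
For fixed $M_g,M_f$ and $N_*\asymp n^{p/(4\beta_*+2p)}$ it follows that, up to powers of $\log n$,
\begin{equation}
\E\Delta_n\lesssim n^{-\beta_f/(2\beta_f+p)}+n^{-s_f\beta_g/(2\beta_g+p)}+n^{-\beta_g/(2\beta_g+p)}.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{remark}[Reading the architecture]
\label{rem:arch}
The original statement leaves $S_*$ and the constants in $\asymp$ implicit. They cannot be arbitrarily small: a network of width one sees only one linear function of its input. We use the usual reading \citep{jiao2023}, in which the constants are fixed and large enough in terms of $(\beta_g,\beta_f,p,K)$, and $S_*\asymp W_*^2D_*$ is the parameter count of the fully connected network. The only lower bounds that the proof needs are
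\[
D_*\ge c_0M_*\log(8M_*),\qquad W_*\ge c_0N_*,\qquad S_*\ge c_0N_*^2D_*,
\]
for a constant $c_0=c_0(\beta_g,\beta_f,p,K)$.
\end{remark}

\subsection{One kernel for the whole objective}

For $U=Z$ or $U=\mathbf e_Y$, let $w_U=\|U_1-U_2\|-2\|U_1-U_3\|+\|U_3-U_4\|$. Define
\[
H_\theta(\xi_1,\dots,\xi_4)=\ell\big(Y_1,f(g(X_1))\big)+(\lambda w_Z-\mu w_{\mathbf e_Y})\,\|g(X_1)-g(X_2)\|.
\]

\begin{lemma}[Kernel form]
\label{lem:kernel}
We have $\cL(\theta)=\E H_\theta$, and $\cL_n(\theta)$ is the average of $H_\theta$ over ordered quadruples of distinct sample indices. For pairs obeying the output bounds, $|H_\theta|\le B_H:=B_\ell+8\Lambda B_g$ and
\begin{equation}
|H_\theta-H_{\theta'}|\le\sqrt2\,\|f(g(X_1))-f'(g'(X_1))\|+8\Lambda\max_{i=1,2}\|g(X_i)-g'(X_i)\|.
\label{eq:lip}
\end{equation}
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:dc}. On four points, let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums of $a_{ij}b_{ij}$, $a_{ik}b_{ij}$ and $a_{kl}b_{ij}$ over distinct indices. They have $12$, $24$ and $24$ terms. Then \eqref{eq:h} equals
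\[
\tfrac14\Sigma_1+\tfrac1{24}(2\Sigma_1+4\Sigma_2+\Sigma_3)-\tfrac14(\Sigma_1+\Sigma_2)
=\tfrac1{12}\Sigma_1-\tfrac2{24}\Sigma_2+\tfrac1{24}\Sigma_3,
\]
which is the average of $(a_{12}-2a_{13}+a_{34})b_{12}$ over all orderings. This proves the second claim. The bounds follow from $|\lambda w_Z-\mu w_{\mathbf e_Y}|\le4\Lambda$, $0\le\ell\le B_\ell$ and $\|\nabla_u\ell\|=\|\softmax(u)-\mathbf e_y\|\le\sqrt2$.
\end{proof}

For any fixed $\widetilde\theta\in\Theta$ we have $\E\cL_n(\widehat\theta_n)\le\E\cL_n(\widetilde\theta)=\cL(\widetilde\theta)$. Hence
\begin{equation}
\E\Delta_n\le\E\sup_{\Theta}(\cL-\cL_n)+\big\{\cL(\widetilde\theta)-\cL(\theta_0)\big\}.
\label{eq:split}
\end{equation}
Suprema over $\Theta$ are measurable, since continuity in the weights allows them to be taken over a countable set.

\subsection{Sampling error by counting}

Our one external result is the bound of \citet{warren1968}, in the form given by \citet[Lemma~1]{bartlett1998} and \citet[Theorem~8.3]{anthony1999}.
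\begin{quote}
If $\psi_1,\dots,\psi_r$ are real polynomials of degree at most $L$ in $P\le r$ variables, then the vector $(\one\{\psi_i>0\})_{i\le r}$ takes at most $2(2erL/P)^P$ values on $\R^P$.
\end{quote}

Regard $f\circ g$ as one network with $L=D_g+D_f+2$ layers, two of which are linear output layers. Fill in missing units and edges with zero weights. All of $\Theta$ then shares one architecture, with $P\le C(W_g^2D_g+W_f^2D_f)$ parameters and at most $P$ units.

\begin{lemma}[Counting rounded outputs]
\label{lem:count}
Given $x_1,\dots,x_n$, there is a set $\Theta'\subseteq\Theta$ with $\log|\Theta'|\le CPL\log(nL)$ and the following property. For each $(g,f)\in\Theta$, some $(g',f')\in\Theta'$ reproduces every coordinate of every $g(x_i)$ and $f(g(x_i))$ to within $1/n$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of multiples of $1/n$ of absolute value at most $\max\{B_g,B_f\}$. Thus $0\in\mathcal T$ and $|\mathcal T|\le Cn$. For each unit, each $x_i$ and each $t\in\mathcal T$, record whether the input of that unit at $x_i$ exceeds $t$. Pairs with the same record have outputs within $1/n$, so we let $\Theta'$ contain one pair for each record that occurs in $\Theta$.

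Fix the record of the layers before layer $l$. At each $x_i$, every earlier unit now acts in a known way, as zero or as the identity. The inputs to layer $l$ are therefore fixed polynomials of degree at most $l$ in the $P$ parameters. Warren's bound with $r=nP|\mathcal T|$ leaves at most $(4en|\mathcal T|L)^P$ possibilities for the record of layer $l$. Multiply over the $L$ layers.
\end{proof}

\begin{proposition}[Sampling error]
\label{prop:sampling}
For $n\ge4$, $\ \E\sup_\Theta(\cL-\cL_n)\le C\sqrt{PL\log(nL)/n}$.
\end{proposition}

\begin{proof}
Let $m=\lfloor n/4\rfloor$ and $\Xi_j=(\xi_{4j-3},\dots,\xi_{4j})$ for $j\le m$. By Lemma~\ref{lem:kernel}, $\cL_n(\theta)$ is the average of $m^{-1}\sum_jH_\theta(\Xi_j)$ over all permutations of the sample. Let $\Xi_j'$ be independent copies of the blocks, and let $\varepsilon_j$ be independent uniform signs. Then
\[
\E\sup_\Theta(\cL-\cL_n)
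\le\E\sup_\Theta\frac1m\sum_j\big\{H_\theta(\Xi_j')-H_\theta(\Xi_j)\big\}
\le2\,\E\sup_\Theta G_\theta,
\]
where $G_\theta=m^{-1}\sum_j\varepsilon_jH_\theta(\Xi_j)$. The first step is Jensen's inequality. The second holds because exchanging $\Xi_j$ and $\Xi_j'$ preserves the joint law and changes the sign of the $j$th term.

Condition on the sample. By Lemma~\ref{lem:count} and \eqref{eq:lip}, $\sup_\Theta G_\theta\le\max_{\Theta'}G_\theta+C/n$. Since $\cosh x\le e^{x^2/2}$, every $t>0$ satisfies
\[
\exp\Big(t\,\E_\varepsilon\max_{\Theta'}G_\theta\Big)\le\sum_{\theta\in\Theta'}\E_\varepsilon e^{tG_\theta}\le|\Theta'|\,e^{t^2B_H^2/(2m)}.
\]
Optimizing over $t$ gives $\E_\varepsilon\max_{\Theta'}G_\theta\le B_H\sqrt{2\log|\Theta'|/m}$, and the claim follows.
\end{proof}

\subsection{Approximation error by exact arithmetic}

Fix positive integers $M,N$ and put $Q=(2MN)^c$, where $c\ge2$ is a constant integer. Call a map \emph{computable in depth $D$} if a ReLU network of width $O(N)$ and depth $O(D)$ equals it on its stated domain. The implied constants depend only on $c$, the smoothness and the dimensions.

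The identity $t=\sigma(t)-\sigma(-t)$ carries a stored number through a layer. Hence computable steps acting on a bounded number of stored variables can be run in sequence, and their depths add. Absolute values, and maxima and minima of two numbers, take one layer.

\begin{lemma}[Long multiplication]
\label{lem:mult}
Let $A>0$ and $0<\delta\le1$. The map $(t,y)\mapsto\lfloor t\rfloor\,y$, on the domain
\[
0\le t<Q,\qquad t-\lfloor t\rfloor\le1-\delta,\qquad|y|\le A,
\]
is computable in depth $\log(8M)$.
\end{lemma}

\begin{proof}
For an integer $j$ we have $t-j\notin(-\delta,0)$. Thus, for such $j$ and for $\eta\in\{0,1\}$,
\[
\one\{t\ge j\}=\sigma\Big(1+\frac{t-j}\delta\Big)-\sigma\Big(\frac{t-j}\delta\Big),
\qquad \eta y=\sigma(y+2A\eta-A)-A\eta.
\]
Work in base $b=2N$. If $0\le t<b^{i+1}$, these identities compute the leading digit $d=\sum_{j=1}^{b-1}\one\{t\ge jb^i\}$ and the product $dy$ in two layers of width $O(N)$.

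Let $r=c\lceil\log_2(2M)\rceil$, so that $b^r\ge Q$. For $i=r-1,\dots,0$, compute this digit $d$, subtract $b^id$ from $t$, and add $b^idy$ to a running total. The fractional part of $t$ never changes, and the final total is the required product.
\end{proof}

The choice $t=u/m$, $y=1$, $\delta=1/m$ performs \emph{division with remainder} of an integer $u\ge0$ by any fixed integer $m\ge1$, provided that the quotient is less than $Q$.

\begin{lemma}[Table lookup]
\label{lem:table}
Every map $T:\{0,\dots,M^2N^2-1\}\to\{0,\dots,Q-1\}$ is computable in depth $M\log(8M)$.
\end{lemma}

\begin{proof}
Three divisions convert the input into digits $(i,j,u,v)$ with $0\le i,j<M$ and $0\le u,v<N$. Pack the table into the integers $\omega_{juv}=\sum_{i'<M}T(i',j,u,v)\,Q^{i'}<Q^M$. Then
\begin{equation}
\omega_{juv}=\sum_{j'<M}\sum_{u'<N}\sigma\Big(\sum_{v'<N}\omega_{j'u'v'}\,\sigma(1-|v-v'|)-Q^M|j-j'|-Q^M|u-u'|\Big),
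\label{eq:fetch}
\end{equation}
because the innermost sum is $\omega_{j'u'v}$ and only the term $(j',u')=(j,u)$ survives. For each $j'$, the sum over $u'$ takes three layers of width $O(N)$. Accumulating over $j'$ computes $\omega_{juv}$ in depth $O(M)$.

Now divide $\omega_{juv}$ by $Q^{M-1}$, divide the remainder by $Q^{M-2}$, and so on. These $M$ divisions return the quotients $d_{i'}=T(i',j,u,v)<Q$ one at a time. Along the way, accumulate $\sum_{i'}\sigma(d_{i'}-Q|i-i'|)=T(i,j,u,v)$.
\end{proof}

\begin{proposition}[Approximation within a ball]
\label{prop:approx}
Let $\mathcal D=[a,b]^p$, and let $h:\mathcal D\to\R^s$ have coordinates in $H^\beta(\mathcal D,B_0)$ and satisfy $\|h\|\le B$. There is a ReLU network $\widetilde h$ of width $O(N)$ and depth $O(M\log(8M))$ such that
\[
\sup_{\R^p}\|\widetilde h\|\le B,\qquad\sup_{\mathcal D}\|\widetilde h-h\|\le C(MN)^{-2\beta/p}.
\]
The implied constants depend only on $(\beta,p,s)$, while $C$ also depends on $B_0$ and $\mathcal D$.
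\end{proposition}

\begin{proof}
First treat one coordinate of $h$, rescaled so that $\mathcal D=[0,1]^p$ and $B_0=1$. Put $k=\lceil\beta\rceil-1$, $J=\lfloor(MN)^{2/p}\rfloor$ and $q=J^{k+1}$. Note that $J\ge\frac12(MN)^{2/p}$ and $q^{-\min\{\beta,1\}}\le J^{-\beta}$.

\emph{Grid points.} Cut $[0,1)^p$ into $J^p\le M^2N^2$ half-open cells of side $1/J$. On each cell, $h$ is within $CJ^{-\beta}$ of its degree-$k$ Taylor polynomial at a corner. Expand this polynomial as $\sum_{|\gamma|\le k}a_\gamma x^\gamma$. Its coefficients are bounded by a positive integer $A=A(\beta,p)$, and rounding them down to multiples of $1/q$ adds an error of at most $C/q$. Choose $c=c(\beta,p)$ so that $Q>2Aq$. For each $\gamma$, the rounded values $q(a_\gamma+A)$, indexed by the cell, then form a table as in Lemma~\ref{lem:table}.

Given $z\in\{0,\dots,q-1\}^p$, compute the index $\sum_iJ^{i-1}\lfloor z_i/J^k\rfloor$ of the cell containing $z/q$. Look up each $a_\gamma$, and obtain $a_\gamma(z/q)^\gamma$ by at most $k$ multiplications $y\mapsto z_iy/q$. By the two lemmas, all these steps are exact. Summing over $\gamma$ gives a network $\Phi$ of the required size with $|\Phi(z)-h(z/q)|\le CJ^{-\beta}$.

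\emph{Arbitrary points.} Let $x\in[0,1]^p$ and $\delta=1/(2p+1)$. For $j=0,\dots,2p$, put $t_{ij}=(q-1)x_i+j\delta\in[0,q)$ and $z^{(j)}=(\lfloor t_{ij}\rfloor)_{i\le p}$. Each coordinate of $z^{(j)}/q-x$ is at most $2/q$ in absolute value, so \eqref{eq:modulus} gives $|\Phi(z^{(j)})-h(x)|\le CJ^{-\beta}$.

Lemma~\ref{lem:mult} computes $\lfloor t_{ij}\rfloor$ unless the fractional part of $t_{ij}$ exceeds $1-\delta$. For each $i$ this happens for at most one $j$. Run the rounding networks followed by $\Phi$ for all $2p+1$ shifts. At least $p+1$ of the results are within $CJ^{-\beta}$ of $h(x)$, and so is their median. The median requires only a bounded number of maxima and minima.

\emph{The output bound.} Running the $s$ coordinates in parallel gives a network $h_1$ with $\|h_1-h\|\le\epsilon:=C(MN)^{-2\beta/p}$ on $\mathcal D$. Let $\Pi$ clip each input coordinate to $[a,b]$, and set $\widetilde h=\frac B{B+\epsilon}\,h_1\circ\Pi$. Then $\|\widetilde h\|\le B$ everywhere, and $\|\widetilde h-h\|\le2\epsilon$ on $\mathcal D$.
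\end{proof}

\subsection{Combining the two errors}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:approx} to $g_0$ on $[0,1]^p$ and to $f_0$ on $[-B_g,B_g]^p$. The errors are $\epsilon_*\le C(M_*N_*)^{-2\beta_*/p}$. After padding with identity layers, the networks have depth $D_*$, width $O(N_*)$ and $O(N_*^2D_*)$ parameters. They therefore form a pair $\widetilde\theta=(\widetilde g,\widetilde f)\in\Theta$.

For $x\in[0,1]^p$, both $\widetilde g(x)$ and $g_0(x)$ lie in $[-B_g,B_g]^p$. Hence \eqref{eq:modulus}, applied to $f_0$, gives
\[
\|\widetilde f(\widetilde g(x))-f_0(g_0(x))\|\le\epsilon_f+\|f_0(\widetilde g(x))-f_0(g_0(x))\|\le\epsilon_f+C\epsilon_g^{s_f}.
\]
By \eqref{eq:lip}, $\cL(\widetilde\theta)-\cL(\theta_0)\le C(\epsilon_f+\epsilon_g^{s_f}+\epsilon_g)\le C_1\mathcal A$. Now \eqref{eq:split} and Proposition~\ref{prop:sampling} yield
\[
\E\Delta_n\le C_1\mathcal A+C\sqrt{PL\log(nL)/n}.
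\]
If $M_g,N_g,M_f,N_f\le n$, then $P\le CV\log^3n$, $L\le C(M_g+M_f)\log n$ and $\log(nL)\le C\log n$. Thus
\begin{equation}
\E\Delta_n\le C_1\mathcal A+C\sqrt{\frac{(M_g+M_f)V\log^5n}{n}}.
\label{eq:sharper}
\end{equation}
Otherwise $V>n$, and \eqref{eq:sharper} holds because $\Delta_n\le2B_H$. Since $\log(2+V)>1$, inequality \eqref{eq:sharper} implies \eqref{eq:main} with $C_2=C/B_\ell$.

Finally, if $N_*\asymp n^{p/(4\beta_*+2p)}$, then $N_*^{-2\beta_*/p}$ and $N_*/\sqrt n$ both have order $n^{-\beta_*/(2\beta_*+p)}$. This gives \eqref{eq:rate}.
\end{proof}

Inequality \eqref{eq:sharper} shows that the factor $\log(2+V)$ in \eqref{eq:main} can be dropped.

\subsection{The class-conditional objective}

Theorem~\ref{thm:main} concerns the marginal penalty. The separation objective of \citet{shi2025} replaces $\DC(Z,R)$, where $R=g(X)$, by
\[
\DC(Z,R\mid Y)=\frac1\tau\sum_k\rho_k^4\,\DC(Z,R\mid Y=k),\qquad\rho_k=\mathbb P(Y=k),\quad\tau=\sum_k\rho_k^4\ge K^{-3}.
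\]
The estimator $\DCn(Z,R\mid Y)$ averages the within-class estimators with weights proportional to $\binom{n_k}4$, where $n_k$ is the size of class $k$. We set it to zero if every $n_k<4$.

\begin{corollary}[Separation version]
Theorem~\ref{thm:main} and inequality \eqref{eq:sharper} also hold when the oracle, the estimator and the excess risk are defined by the separation objective.
\end{corollary}

\begin{proof}
Let $I=\one\{Y_1=Y_2=Y_3=Y_4\}$, and replace $w_Z$ by $Iw_Z/\tau$ in $H_\theta$. The new kernel has mean $\cL(\theta)$ and satisfies the bounds of Lemma~\ref{lem:kernel} with $K^3\Lambda$ in place of $\Lambda$. Both error bounds therefore hold, with its average $\cL_n'$ over quadruples in place of $\cL_n$.

Let $\widehat\tau=\sum_k\binom{n_k}4/\binom n4$ be the average of $I$. The fairness term of $\cL_n'$ is $\lambda(\widehat\tau/\tau)\DCn(Z,R\mid Y)$, and $|\DCn(Z,R\mid Y)|\le8B_ZB_g$. Hence $\sup_\Theta|\cL_n'-\cL_n|\le C|\widehat\tau-\tau|$. Averaging over blocks as in Proposition~\ref{prop:sampling} gives $\E|\widehat\tau-\tau|\le\lfloor n/4\rfloor^{-1/2}$. Minimizing $\cL_n$ instead of $\cL_n'$ thus adds at most $2\E\sup_\Theta|\cL_n'-\cL_n|\le C/\sqrt n$ to \eqref{eq:split}, and \eqref{eq:sharper} absorbs this term.
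\end{proof}

\section{Conclusion}

The joint excess-risk theorem for DFL follows from one bounded Lipschitz kernel, one count of rounded outputs, and exact arithmetic on rounded inputs. The loss and the penalties enter only through Lemma~\ref{lem:kernel}, which is why the class-conditional objective needs so little extra work. The construction uses very large weights. The DFL classes allow them; classes with bounded weights call for finer constructions such as that of \citet{nagler2026}.

\end{document}
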